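# The Price of Ranking in First-Order Multi-Block Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based objectives weight the blocks of a bilevel problem according to the order of their losses. They motivate multi-block minimax bilevel optimization in robust meta-learning, yet they lack the smoothness and strong concavity that its theory requires. We determine their stochastic first-order complexity. For every nonconstant weight profile of bounded variation and $n\gtrsim\log(1/\epsilon)$ blocks, approaching an $\epsilon$-stationary point takes $\Theta(\min\{n,\epsilon^{-2}\}\,\epsilon^{-6})$ oracle calls. The lower bound holds for all randomized algorithms. The plain average costs $\widetilde O(\epsilon^{-6})$ for any $n$, so with many blocks any dependence on rank raises the exponent from 6 to 8. For the bottom-$k$ objective, we also give a polynomial-time method that is optimal up to logarithms and draws only $\widetilde O(\epsilon^{-3})$ blocks, in any dimension.

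## 1 Introduction

We consider the rank-based multi-block bilevel problem

$$\min_{x\in\mathbb R^d}F(x):=\int_0^1 w(p)\,q_x(p)\,dp,\qquad h_i(x):=f_i(x,z_i^*(x)),\quad z_i^*(x)=\arg\min_z g_i(x,z).\tag{1}$$

Here $q_x$ is the quantile function of the loss $h_i(x)$ of a random block $i$. The block is uniform on at most $n$ indices or, when $n=\infty$, follows an arbitrary distribution that can be sampled. The profile $w\ge0$ has bounded variation and integral one. With finitely many blocks, $F$ is a weighted sum of the sorted losses. The profile $w=\beta^{-1}\mathbf 1_{[0,\beta]}$ gives the bottom-$k$ average with $k=\beta n$.

Yang, Si, Lyu and Ji [1] proposed the bottom-$k$ objective for robust meta-learning. They wrote it as a minimax bilevel problem and introduced the first-order methods FOSL and MemCS. Their guarantees require a smooth, strongly concave maximization, whereas the maximization produced by ranking is piecewise linear. The cost of solving (1) therefore remained open. Our contributions are as follows.

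- We give a cold-start method, RankCS, that uses $O(\min\{n,\epsilon^{-2}\}\epsilon^{-6})$ oracle calls for every profile. Its output is close to an approximate Clarke stationary point, even when $F$ is neither weakly convex nor weakly concave.
- We prove a lower bound that matches up to constants, for every nonconstant profile and $n\gtrsim\log(1/\epsilon)$. It allows arbitrary memory and block selection, and it holds for the weaker Goldstein criterion. Thus warm starts, momentum and variance reduction cannot improve the rate.
- For the bottom-$k$ objective, we give a method, PoolCS, that reuses blocks and draws $\widetilde O(\epsilon^{-3})$ of them instead of $\epsilon^{-4}$. When the losses can be sampled directly, it needs only $\widetilde O(\epsilon^{-7.5})$ calls. For this objective, the exponent 8 therefore requires ranking, many blocks and a lower level together.

## 2 Related Work

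**First-order (minimax) bilevel optimization.** We measure accuracy by a norm, while [1] uses its square. Our hypergradient estimator is the penalty estimator of Kwon et al. [2]. For one block, the rate $\widetilde O(\epsilon^{-6})$ is known [3], and recent preprints give matching lower bounds [4, 5]. Multilevel Monte Carlo removes the dependence on the number of averaged blocks [6]. All of these results concern smooth objectives.

**Rank-based and nonsmooth objectives.** Ranked ranges of losses [7] are differences of weakly convex functions. Given unbiased subgradients of both parts, nearly critical points take $O(\epsilon^{-4})$ calls [8]. Such subgradients are unavailable when the ranks are noisy. The closest upper bound is $O(\epsilon^{-8})$ for weakly convex conditional stochastic optimization [9], which has no lower level. The lower bounds in [9] concern an abstract biased-gradient oracle, so they do not constrain methods that inspect and revisit individual blocks. For general Lipschitz functions, the stationarity we attain has no dimension-free bound [10].

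**Techniques.** Hidden chains and randomly suppressed gradients come from [11, 12], and localizing the lower-level signal follows [3]. The new ingredient in our lower bound is a lock that opens only after many blocks have been ranked. Reusing data through differential privacy comes from [13, 14], with subsampling in [15]. Projecting private gradients with the help of auxiliary data comes from [16]. We add a separate pool for each spectral scale, and we maintain the projections through gradient differences in the spirit of SPIDER [17].

## 3 Algorithms

Throughout, $x_0=0$ and $T=\lceil\epsilon^{-2}\rceil$. The losses $h_i$ are normalized to be 1-Lipschitz and 1-smooth (see Section 4.1). Both algorithms return a uniformly random point among $x_0,\dots,x_{T-1}$.

### 3.1 Cold-Start Evaluation of a Block

To *evaluate* block $i$ at $x$, run SGD from zero on $g_i(x,\cdot)$ and on $g_i(x,\cdot)+f_i(x,\cdot)/\lambda$. Call the results $v$ and $z$. Let $\tilde h_i$ be the average of $K$ oracle samples of $f_i(x,v)$. Let $\tilde a_i$ be the average of $K$ samples of

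$$\nabla_xf_i(x,z)+\lambda\big(\nabla_xg_i(x,z)-\nabla_xg_i(x,v)\big),$$

projected onto the unit ball. Appendix B specifies the parameters.

### 3.2 RankCS: Rank-Based Cold-Start Method

Write $\mathcal R(X)=\int_0^1w\,q_X$, where $q_X$ is the quantile function of $X$. We apply $\mathcal R$ to a finite list through its empirical distribution.

**Algorithm 1 (RankCS).** For $t=0,\dots,T-1$:

1. Let $I_t$ contain all blocks if $n\le T$, and $T$ independently drawn blocks otherwise.
2. Evaluate each block of $I_t$ at $x_t$.
3. Set $x_{t+1}=x_t+u_t$, where $u_t$ minimizes $M_t(u):=\mathcal R\big((\tilde h_i+\langle\tilde a_i,u\rangle)_{i\in I_t}\big)$ over $\|u\|\le\epsilon$.

Step 3 makes no oracle calls. It is a convex program when $w$ is nondecreasing. For general $w$, we make no claim about its running time.

### 3.3 PoolCS: Reusing Blocks for the Bottom-$k$ Objective

Set $H=\lceil\log_2(1/\epsilon)\rceil$ and

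$$\Gamma=5(H+2)^3,\quad Q=T(H+2),\quad \Lambda=\ln\frac{2(Q+1)}{\epsilon},\quad m=\lceil20\Lambda\epsilon^{-2}\rceil,\quad N=\lceil m\sqrt Q\rceil .$$

Let $J$ be the least integer with $4^J\epsilon^2\ge\Gamma$. Draw $J$ independent pools of $N$ blocks each.

A *pool query* consists of a vector-valued function $\phi$ of a block, with $\|\phi\|\le1$, and a matrix $C\succeq0$ with $\operatorname{tr}C\le\Gamma$. Let $\Pi_\ell$ project onto the eigenvalues of $C$ in $(4^{\ell-1}\epsilon^2,4^\ell\epsilon^2]$. For each $\ell$, choose a new uniformly random $m$-subset $S_\ell$ of pool $\ell$ and a standard Gaussian vector $Z_\ell$. The answer is the projection onto the unit ball of

$$\sum_{\ell=1}^JA_\ell,\qquad A_\ell=\Pi_\ell\Big(\frac1m\sum_{\xi\in S_\ell}\phi(\xi)+2^\ell\epsilon^2Z_\ell\Big).\tag{2}$$

For $0\le j\le H$, put $t_j=2^j\lfloor t/2^j\rfloor$. Define

$$D_{t,j}=\nabla h_i(x_{t_j})-\nabla h_i(x_{t_{j+1}})\quad(j<H),\qquad D_{t,H}=\nabla h_i(x_{t_H}).$$

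Let $\tilde D_{t,j}$ be the same expression formed from evaluations, projected onto the ball of radius $2^j\epsilon$. The *key* of a block is its value $\tilde h$ at $x_t$, with ties broken by an independent uniform label.

**Algorithm 2 (PoolCS).** For $t=0,\dots,T-1$:

1. For each $j$ with $2^j\mid t$, set $\hat\Sigma_j$ to the average of $\tilde D_{t,j}\tilde D_{t,j}^\top$ over $n_j=\lceil18\cdot4^j\ln(8\cdot4^j(H+1)/\epsilon)\rceil$ fresh blocks. Put $C_t=2(H+2)\sum_j\hat\Sigma_j$.
2. Sort the keys of $\lceil1/\epsilon\rceil$ fresh blocks, and add the endpoints $\mp\infty$ with answers 0 and 1. Bisect this list using pool queries $\phi=\mathbf 1\{\text{key}\le\text{candidate}\}$, $C=1$. Stop at adjacent candidates with answers $<\beta$ and $\ge\beta$. Let $\theta_t$ be the indicator for the upper candidate.
3. Query $(\theta_t\tilde a,C_t)$ to obtain $\hat\gamma_t$. Set $x_{t+1}=x_t-\epsilon\hat\gamma_t/\|\hat\gamma_t\|$, with $0/0=0$.

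The arithmetic cost is polynomial in the dimensions and in $1/\epsilon$.

## 4 Main Results

### 4.1 Assumptions

**Definition 4.1.** With $\partial$ denoting the Clarke subdifferential, let

$$\mathcal N_\epsilon(x)=\operatorname{dist}\Big(0,\bigcup_{\|x'-x\|\le\epsilon}\partial F(x')\Big),\qquad \mathcal G_\epsilon(x)=\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_{\|x'-x\|\le\epsilon}\partial F(x')\Big).$$

The second quantity is the Goldstein measure, and $\mathcal G_\epsilon\le\mathcal N_\epsilon$. Our upper bounds control $\mathcal N_\epsilon$, and our lower bound applies to $\mathcal G_\epsilon$.

**Assumption 4.2.** Each $f_i$ is $L$-Lipschitz and has an $L$-Lipschitz gradient. Each $g_i$ is $\mu$-strongly convex in $z$ and has an $L$-Lipschitz gradient and Hessian. Moreover, $\|z_i^*(0)\|\le L$, $\mathbb E|h_i(0)|<\infty$ and $F(0)-\inf F\le L$.

**Assumption 4.3.** An oracle call names a block and one or two points $(x,z)$. Using a fresh random sample, it returns unbiased estimates of $(f_i,\nabla f_i,g_i,\nabla g_i)$. The total variance at each point is at most $\sigma^2\le1$.

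Under Assumption 4.2, $z_i^*$ is Lipschitz and

$$\nabla h_i=\nabla_xf_i-\nabla^2_{xz}g_i\,[\nabla^2_{zz}g_i]^{-1}\nabla_zf_i\tag{3}$$

is bounded and Lipschitz, with constants depending only on $L$ and $\mu$ [18, Lemma 2.2]. Dividing the $f_i$ by a constant gives the normalization of Section 3. Hidden constants depend only on $L,\mu,w$. We take $\epsilon$ to be smaller than such a constant and write $n_\epsilon=\min\{n,\epsilon^{-2}\}$.

### 4.2 Complexity analysis

The upper bound rests on two estimates. The first says that value accuracy $\epsilon^2$ and gradient accuracy $\epsilon$ can be bought at the same price.

**Proposition 4.4.** *For $\|x\|\le2/\epsilon$, an evaluation using $O(\log(1/\epsilon)+\sigma^2\epsilon^{-4})$ calls satisfies*

$$\mathbb E|\tilde h_i-h_i(x)|^2\le\epsilon^4,\qquad \mathbb E\|\tilde a_i-\nabla h_i(x)\|^2\le\epsilon^2.\tag{4}$$

The second says that $\epsilon^{-2}$ blocks determine all local increments of the objective to accuracy $O(\epsilon^2)$.

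**Proposition 4.5.** *Let $X_u=h+\langle a,u\rangle$, where $h$ is integrable and $\|a\|\le1$. Let $\hat X_u$ be the list formed from $m$ independent copies of $(h,a)$. Then*

$$\mathbb E\sup_{\|u\|\le\epsilon}\big|\mathcal R(\hat X_u)-\mathcal R(\hat X_0)-\mathcal R(X_u)+\mathcal R(X_0)\big|=O(\epsilon/\sqrt m).$$

**Theorem 4.6** (Convergence of RankCS). *Under Assumptions 4.2 and 4.3, RankCS, run with $\epsilon$ reduced by a constant factor, returns $\bar x$ with $\mathbb E\mathcal N_\epsilon(\bar x)\le\epsilon$. It uses $O\big(n_\epsilon\epsilon^{-2}(\log(1/\epsilon)+\sigma^2\epsilon^{-4})\big)$ calls.*

RankCS discards all lower-level work after every step. Our main theorem shows that keeping this work cannot improve the rate.

**Theorem 4.7** (Lower bound). *Suppose $w$ is not almost everywhere constant. There are $c,C>0$, depending only on $w$, with the following property. Let $\epsilon\le c$, $n\ge C\log(1/\epsilon)$ and $\sigma\in[0,1]$. For every randomized algorithm making at most*

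$$c\,n_\epsilon\,\epsilon^{-2}\,(1+\sigma^2\epsilon^{-4})$$

*calls, there is an instance with at most $n$ blocks on which $\mathbb E\mathcal G_\epsilon(\bar x)>\epsilon$. The instance satisfies Assumptions 4.2 and 4.3 with $L=2$ and $\mu=1/2$. Its lower-level variables are scalars, its upper-level oracle is exact, and $d=O(\epsilon^{-4})$.*

The instance has about $\epsilon^{-2}$ stages. Each stage has a password of about $n_\epsilon$ bits, one per block. A bit shifts its block's lower-level solution by about $\epsilon^2$ and takes about $\epsilon^{-4}$ noisy calls to read. Ranking turns these small shifts into a gradient of size $\epsilon$, which forces the algorithm to learn each password.

**Corollary 4.8** (The price of ranking). *Let $\sigma=1$, $L=2$, $\mu=1/2$ and $n\ge C\log(1/\epsilon)$. Under either stationarity measure, the complexity of (1) is $\Theta(\min\{n,\epsilon^{-2}\}\epsilon^{-6})$ for every nonconstant $w$. For $w\equiv1$, an expected $\widetilde O(\epsilon^{-6})$ calls suffice for every $n$.*

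Although the number of calls cannot be reduced, the number of blocks can.

**Theorem 4.9** (Convergence of PoolCS). *Let $w=\beta^{-1}\mathbf 1_{[0,\beta]}$, and run PoolCS with $\epsilon$ reduced by a polylogarithmic factor.*

*(a) Under Assumptions 4.2 and 4.3, it achieves $\mathbb E\mathcal N_\epsilon(\bar x)\le\epsilon$. It draws $\widetilde O(\epsilon^{-3})$ blocks and makes $\widetilde O(\epsilon^{-4}+\sigma^2\epsilon^{-8})$ calls.*

*(b) If the oracle instead returns unbiased estimates of $(h_i,\nabla h_i)$ with variance at most one, a variant achieves the same guarantee with $\widetilde O(\epsilon^{-7.5})$ calls.*

## 5 Applications

**Robust meta-learning.** Let $g_i$ and $f_i$ be the training and validation losses of task $i$. Discarding any fixed positive fraction of the worst tasks raises the worst-case cost from $\widetilde O(\epsilon^{-6})$ to $\Theta(\epsilon^{-8})$ when tasks are plentiful.

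In the few-shot setting of MemCS, $\sigma=0$. Theorem 4.7 then shows that a method spending polylogarithmically many calls on each drawn task needs $\widetilde\Omega(\epsilon^{-4})$ draws. PoolCS needs $\widetilde O(\epsilon^{-3})$, so revisiting tasks saves a polynomial amount of data.

**Other aggregators.** Corollary 4.8 covers top fractions (CVaR), trimmed means and ranked ranges. It also covers $w(p)=2p$, so replacing a hard rank cutoff by smooth weights does not lower the exponent.

## 6 Conclusion

We determined the stochastic first-order complexity of rank-based multi-block bilevel optimization for every fixed nonconstant profile. The lower bound is for the standard class in Assumption 4.2. It does not cover the subclasses with $f_i=g_i$, or with a uniformly Lipschitz Hessian of $f_i$, both of which appear in [1]. We also do not prove that the exponents 3 and 7.5 in Theorem 4.9 are optimal.

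## A Notations

Symbols introduced in a later appendix are local to it. Let $W=\sup w\ge1$ and $B_p(X)=\int_0^pq_X$. We use four standard facts.

- **(Q1)** $\int_0^1|q_X-q_Y|\le\mathbb E|X-Y|$. Hence $|\mathcal R(X)-\mathcal R(Y)|\le W\,\mathbb E|X-Y|$.
- **(Q2)** If $|X-Y|\le\epsilon$, then $|q_X-q_Y|\le\epsilon$. Hence $B_p(X)-B_p(Y)$ is $\epsilon$-Lipschitz in $p$.
- **(Q3)** $B_p(X)=\min\{\mathbb E\theta X:0\le\theta\le1,\ \mathbb E\theta=p\}=\sup_\gamma\{p\gamma-\mathbb E(\gamma-X)_+\}$. The supremum is attained whenever $\Pr(X<\gamma)\le p\le\Pr(X\le\gamma)$.
- **(Q4)** Since $w$ has bounded variation, $\mathcal R=\int B_p\,d\nu(p)$ for a finite signed measure $\nu$ on $[0,1]$.

## B Proofs of Preliminary Results

**Lemma B.1.** *Let $\Psi$ be Lipschitz, and suppose $\Psi(x+u)\ge\Psi(x)-s\epsilon$ for all $\|u\|\le\epsilon$. Then $\inf_{\|u\|\le\epsilon}\operatorname{dist}(0,\partial\Psi(x+u))\le s$.*

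*Proof.* For $s'>s$, the function $\Psi(x+u)+s'\|u\|$ is larger on the sphere $\|u\|=\epsilon$ than at zero. It thus has an interior minimizer, where $\partial\Psi$ contains a vector of norm at most $s'$. ∎

**Proof of Proposition 4.4.** For $\lambda\ge2L/\mu$, both inner objectives are $\mu'$-strongly convex and $L'$-smooth, with $\mu'=\mu/2$ and $L'=2L$. With steps $\eta_k\le1/L'$, the mean squared distance of SGD to the minimizer obeys

$$e_{k+1}\le(1-\mu'\eta_k)e_k+2\eta_k^2\sigma^2 .$$

The initial error is $O(\epsilon^{-2})$. First take $O(\log(1/\epsilon))$ steps of size $1/L'$, which reduce it to $\epsilon^5+O(\sigma^2)$. Then restart the counter and take $K$ steps of size $2/(\mu'j)$, where $j=k+2L'/\mu'$. The recursion gives

$$j(j-1)e_{k+1}\le(j-1)(j-2)e_k+8\sigma^2/\mu'^2.$$

Telescoping yields a final error $O(\epsilon^5+\sigma^2/K)$.

Let $z_\lambda$ minimize $g_i+f_i/\lambda$, and put $e=z_\lambda-z_i^*$. Then $\|e\|\le L/(\mu\lambda)$. Expanding the optimality condition at $z_i^*$ gives $\lambda\nabla^2_{zz}g_i\,e=-\nabla_zf_i+O(1/\lambda)$. Similarly,

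$$\lambda\big(\nabla_xg_i(x,z_\lambda)-\nabla_xg_i(x,z_i^*)\big)=\lambda\nabla^2_{xz}g_i\,e+O(1/\lambda).$$

By (3), the estimator with exact inputs has error $O(1/\lambda)$. Therefore

$$\mathbb E|\tilde h_i-h_i|^2=O(\epsilon^5+\sigma^2/K),\qquad \mathbb E\|\tilde a_i-\nabla h_i\|^2=O\big(\lambda^{-2}+\lambda^2(\epsilon^5+\sigma^2/K)\big).\tag{5}$$

Take $\lambda=C_1/\epsilon$ and $K=1+\lceil C_2\sigma^2\epsilon^{-4}\rceil$, choosing first $C_1$ and then $C_2$ large. ∎

**Proof of Proposition 4.5.** By (Q4), it suffices to bound the deviation for $B_p$, uniformly in $p$. By (Q2), we may take $0<p<1$.

Fix a $p$-quantile $\gamma$ of $h$. Choose $\theta(h)\in[0,1]$ equal to 1 below $\gamma$ and 0 above it, with $\mathbb E\theta=p$. Define

$$\psi_{u,s}=\theta s-\big[(\gamma-h+s-\langle a,u\rangle)_+-(\gamma-h)_+\big].$$

Since $|X_u-h|\le\epsilon$, the variable $X_u$ has a $p$-quantile within $\epsilon$ of $\gamma$. So (Q3) gives

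$$B_p(X_u)-B_p(X_0)=\max_{|s|\le\epsilon}\mathbb E\psi_{u,s}.$$

Let $\hat{\mathbb E}$ denote the empirical mean and put $\hat p=\hat{\mathbb E}\theta$. The same deterministic $\gamma$ is an empirical $\hat p$-quantile. Hence

$$B_{\hat p}(\hat X_u)-B_{\hat p}(\hat X_0)=\max_{|s|\le\epsilon}\hat{\mathbb E}\psi_{u,s}.$$

By (Q2), replacing $\hat p$ with $p$ on the left costs at most $\epsilon|\hat p-p|$. The term $\theta s$ also deviates by at most this amount, and $\mathbb E|\hat p-p|\le1/(2\sqrt m)$.

The bracket in $\psi_{u,s}$ is a 1-Lipschitz function of $s-\langle a,u\rangle$ that vanishes at zero. By symmetrization and contraction [19, Theorem 4.12], its expected uniform deviation is at most

$$4\,\mathbb E\sup_{|s|,\|u\|\le\epsilon}\Big|\frac1m\sum_k\varsigma_k(s-\langle a_k,u\rangle)\Big|\le\frac{8\epsilon}{\sqrt m},$$

where the $\varsigma_k$ are independent signs. The total is at most $9\epsilon/\sqrt m$. ∎

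## C Proof of Theorem 4.6

Define

$$E_t=\sup_{\|u\|\le\epsilon}|M_t(u)-M_t(0)-F(x_t+u)+F(x_t)|.$$

This error has three sources. Evaluation contributes $O(\epsilon^2)$ in expectation, by (4) and (Q1). Sampling contributes $O(\epsilon^2)$ by Proposition 4.5, or zero if all blocks are used. Linearization contributes at most $W\epsilon^2/2$. Thus $\mathbb EE_t=O(\epsilon^2)$.

Put $s_t=\epsilon^{-1}\big(F(x_t)-\min_{\|u\|\le\epsilon}F(x_t+u)\big)$. Since $u_t$ minimizes $M_t$,

$$F(x_{t+1})\le F(x_t)-\epsilon s_t+2E_t .$$

Summing gives $T^{-1}\sum_t\mathbb Es_t\le L/(T\epsilon)+O(\epsilon)=O(\epsilon)$. Lemma B.1 gives $\mathcal N_\epsilon(x_t)\le s_t$. Since $\mathcal N_\epsilon$ is nonincreasing in its radius, reducing $\epsilon$ by a constant factor proves the guarantee. There are $O(Tn_\epsilon)$ evaluations, and Proposition 4.4 bounds the cost of each. ∎

## D Proofs of Theorem 4.7 and Corollary 4.8

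In this appendix, $n$ and $T$ denote the numbers of blocks and stages of the instance. They are fixed in D.3. Constants $c,C$ depend only on $w$.

### D.1 The hard losses

Since $w$ is nonconstant, there is $\pi\in(0,1)$ with $\tau:=|\int_0^\pi w-\pi|>0$. Note that $\tau\le1$. Put

$$M=W+1,\qquad \eta=\frac{\tau^2}{32(M+1)^2},\qquad D=(M+1)\sqrt{32W/\tau}.$$

For $t=1,\dots,T$, draw the following *secrets* independently:

- $s_t\in\{0,1\}^n$ with independent Bernoulli$(\pi)$ entries;
- $v_t$ uniform on $\{\pm10/\sqrt n\}^n$.

Let $p_t=(s_t-\pi\mathbf 1)/\sqrt n$, so that $\|p_t\|\le1$. Call the secrets *good* if

$$\Big|\frac1n\sum_is_{t,i}-\pi\Big|\le\frac{\tau}{8W}\ \text{ for all }t,\qquad |\langle p_t,p_{t'}\rangle|\le\eta\ \text{ for all }t\ne t'.$$

By Hoeffding's inequality, this fails with probability at most $CT^2e^{-cn}$.

For $0<a<b$, fix a $C^\infty$ function $\chi_{a,b}$ that equals 1 on $(-\infty,a]$, equals 0 on $[b,\infty)$, and has negative derivative in between. The variable is $X=(u_1,\dots,u_T,y)\in(\mathbb R^n)^{T+1}$. With $\rho_t=\|u_t-v_t\|$, define

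$$a_t=\chi_{2,3}(\rho_t),\quad b_t=\chi_{1,4}(\rho_t),\quad e_t=\chi_{1,50}(\rho_t),\quad a_{T+1}=0,$$

$$l_t=\chi_{M,M+1}(\|y\|)\,\big(1-\chi_{\tau/4,\tau/2}(|\langle y,p_t\rangle|)\big).$$

We regard stage $t$ as finished when $a_t=1$, and its lock as open when $l_t=1$.

Let $P$ and $P_0$ vanish at zero. Let $\nabla P(y)$ be the projection of $y$ onto the ball of radius $M$, and let $\nabla P_0(u)=\min\{1,(\|u\|-20)_+\}\,u/\|u\|$. Write $a=(a_1,\dots,a_T)$, and let $\mathbf 1_{<t}\in\{0,1\}^T$ indicate the first $t-1$ positions. Define

$$\Phi=P(y)+\sum_{t=1}^T\big[P_0(u_t)-Ab_t-\kappa(l_t+a_{t+1})e_t\big],$$

$$r_i=-D\sum_{t=1}^Ts_{t,i}\,\chi_{1/8,1/4}(\|a-\mathbf 1_{<t}\|),\qquad H_i=\Phi+\sqrt n\,y_i+r_i,$$

and $\bar F=\mathcal R(H_1,\dots,H_n)$. We now assume good secrets, choose $A$ and $\kappa$, and record the regularity of these functions.

*The functions $r_i$.* The bumps defining $r_i$ have disjoint supports. The map $X\mapsto a$ acts separately on each $u_t$, so its derivatives are bounded in operator norm independently of $n$ and $T$. Hence $r_i$ and its first three derivatives are bounded by a constant. Also, $\|\nabla_{u_t}r_i\|\le C_r|\chi_{2,3}'(\rho_t)|$ for a constant $C_r$. Choose $A$ such that

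$$A|\chi'_{1,4}|\ge1+C_r|\chi'_{2,3}|\quad\text{on }[2,3].$$

*The locks.* Suppose $\|y\|\le M+1$ and $k$ indices satisfy $|\langle y,p_t\rangle|\ge\tau/4$. Summing the corresponding vectors $p_t$ with suitable signs gives

$$(k\tau/4)^2\le(M+1)^2(k+k^2\eta),$$

so $k\le1/\eta$. Every $y$ therefore lies in the support of at most $1/\eta$ locks, and $\sum_t\|\nabla l_t\|\le C_l$ for a constant $C_l$. Choose $\kappa=\tau/(8C_l)$.

*The common part.* Apart from the lock terms, each variable occurs in a bounded number of terms of $\Phi$. Thus $\nabla\Phi$ and all $\nabla H_i$ are $C$-Lipschitz, and $\|\nabla\Phi\|\le C\sqrt T$. Finally, $\bar F(0)\le0$, and (Q1) gives

$$\bar F\ge P(y)-W\|y\|-D-(A+2\kappa)T\ge-CT .$$

### D.2 No stationary point before the last stage

**Lemma D.1.** *There is a constant $c_0>0$ with the following property. If the secrets are good and $\rho_T>4$ at $X$, then every vector in $\operatorname{conv}\bigcup_{\|X'-X\|\le c_0}\partial\bar F(X')$ has norm greater than $c_0$.*

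*Proof.* For a nondecreasing ordering of the values $H_i(X')$, give the block of rank $j$ the weight $\omega_i=n\int_{(j-1)/n}^{j/n}w$. These weights lie in $[0,W]$ and have mean one. By the Clarke chain rule, each vector in the statement is a convex combination of vectors $\frac1n\sum_i\omega_i\nabla H_i(X')$.

Suppose such a combination has norm at most $c_0$. Let $\bar\omega$ be the corresponding combination of weights. By smoothness,

$$\gamma:=\frac1n\sum_i\bar\omega_i\nabla H_i(X)\quad\text{satisfies}\quad\|\gamma\|\le(C+1)c_0 .$$

Choose $c_0\le1$ so small that $c_0\max|\chi'_{2,3}|\le1/8$ and

$$(C+1)c_0<\min\Big\{\tfrac13,\ \tfrac\tau8,\ \kappa\min_{[3,40]}|\chi'_{1,50}|\Big\}.$$

*Step 1: the finished stages form a prefix.* Suppose $\rho_t\ge2$, and put $d_t=(u_t-v_t)/\rho_t$. When $\|u_t\|\ge20$,

$$\langle u_t/\|u_t\|,d_t\rangle\ge\frac{\|u_t\|-10}{\|u_t\|+10}\ge\frac13.$$

The terms of $\Phi$ involving $a_t,b_t,e_t$ are nondecreasing in $\rho_t$. By the choice of $A$, the term in $b_t$ dominates the contribution of the $r_i$. Therefore

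$$\langle\gamma_{u_t},d_t\rangle\ge\tfrac13\|\nabla P_0(u_t)\|+\mathbf 1\{2\le\rho_t\le3\}+\kappa(l_t+a_{t+1})|\chi'_{1,50}(\rho_t)| .$$

If $\rho_t>40$, then $\|\nabla P_0(u_t)\|=1$. The bound on $\|\gamma\|$ thus leaves two possibilities for each $t$:

- $\rho_t<2$ and $a_t=1$;
- $3<\rho_t\le40$, $a_t=0$ and $l_t+a_{t+1}<1$.

In particular, $a_t=0$ forces $a_{t+1}=0$. Since $a_T=0$, there is $t\le T$ with $a=\mathbf 1_{<t}$ and $l_t<1$. Fix this $t$.

*Step 2: $y$ records the weights.* We have

$$\gamma_y=\nabla P(y)+\bar\omega/\sqrt n-\kappa\sum_je_j\nabla l_j.$$

Hence $\|\nabla P(y)+\bar\omega/\sqrt n\|\le\tau/4$. Since $\|\bar\omega/\sqrt n\|\le W$, it follows that $\|\nabla P(y)\|<M$. Thus

$$\|y\|<M,\qquad\|y+\bar\omega/\sqrt n\|\le\tau/4.\tag{6}$$

*Step 3: the weights record the password.* Let $\|X'-X\|\le c_0$. Then $\|y'\|\le M+1$ and $\|a'-\mathbf 1_{<t}\|\le1/8$, so

$$H_i(X')=\Phi(X')+\sqrt n\,y_i'-Ds_{t,i}.$$

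Call $i$ irregular if $\sqrt n|y_i'|\ge D/2$. There are at most $4(M+1)^2n/D^2=\tau n/(8W)$ irregular blocks. Let $S=\{i:s_{t,i}=1\}$. Every regular block in $S$ has a strictly smaller loss than every regular block outside $S$.

Fix an ordering at $X'$, and let $S'$ consist of its lowest $|S|$ blocks. The sets $S\setminus S'$ and $S'\setminus S$ have equal size, and they cannot both contain a regular block. Each therefore has size at most $\tau n/(8W)$.

It follows that $\frac1n\sum_{i\in S}\omega_i$ is within $\tau/8$ of $\int_0^{|S|/n}w$. For good secrets, this integral is within $\tau/8$ of $\int_0^\pi w$. Consequently,

$$\Big|\langle\omega/\sqrt n,p_t\rangle-\Big(\int_0^\pi w-\pi\Big)\Big|\le\tau/4 .$$

This inequality passes to $\bar\omega$ by convexity. With (6), it gives $|\langle y,p_t\rangle|\ge\tau/2$. Hence $l_t=1$, contradicting Step 1. ∎

### D.3 The bilevel instance and its oracle

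Let $\alpha\le1$ be a small constant and put $\delta=3\epsilon/(\alpha c_0)$. For small $\epsilon$ we have $\delta\le1$. Take $T=\lfloor\delta^{-2}\rfloor$, and replace the allowed number of blocks $n$ by $\min\{n,T\}$. The new $n$ is $\Theta(n_\epsilon)$, and it is still at least $C\log(1/\epsilon)$.

Fix a compactly supported $C^\infty$ function $\varphi$ with $\varphi(z)=z$ on $[-1,1]$. Writing $X=x/\delta$, define

$$f_i(x,z)=z+\alpha\delta^2\big(\Phi(X)+\sqrt n\,y_i\big),$$

$$g_i(x,z)=\tfrac12z^2-\psi_i(x,z),\qquad\psi_i(x,z)=\alpha\delta^3\varphi(z/\delta)\,r_i(X).$$

For $0\le k\le3$, the $k$-th derivative of $\psi_i$ has norm at most $C\alpha\delta^{3-k}$. This is at most $\frac12\delta^{3-k}$ when $\alpha$ is small. So $g_i$ meets Assumption 4.2 with $L=2$ and $\mu=1/2$. When $\alpha D\le1$, its minimizer is $z_i^*=\alpha\delta^2r_i$. Therefore

$$h_i(x)=\alpha\delta^2H_i(x/\delta),\qquad F(x)=\alpha\delta^2\bar F(x/\delta).$$

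For good secrets, $\nabla f_i$ is $C\alpha$-Lipschitz and $\|\nabla f_i\|\le1+C\alpha\delta(\sqrt T+\sqrt n)$. The initial gap is at most $C\alpha\delta^2T$. Since $n\le T\le\delta^{-2}$, a small $\alpha$ gives the rest of Assumption 4.2. Lemma D.1 rescales to

$$\rho_T(x/\delta)>4\quad\Longrightarrow\quad\mathcal G_\epsilon(x)\ge3\epsilon.\tag{7}$$

The oracle returns $f_i$ and $\nabla f_i$ exactly. For the lower level, it draws $\zeta\sim\text{Bernoulli}(p)$ with $p=\delta^4/(\delta^4+\sigma^2)$. It returns the value and gradient of $\frac12z^2-(\zeta/p)\psi_i$. These estimates are unbiased, with variance at most $\delta^4(1-p)/p=\sigma^2$. Call an oracle call *successful* if $\zeta=1$.

### D.4 Proof of Theorem 4.7

Put $q=\lfloor\eta n/2\rfloor$. Consider an algorithm limited to $N\le Tq/(4p)$ calls. This limit has the order stated in the theorem.

Treat the output as one further query point. Assign each query to *phase* $1+\lfloor k/q\rfloor$, where $k$ is the number of earlier successful calls. By Markov's inequality, all phases are at most $T$ with probability at least $3/4$. Condition on coins $\zeta$ with this property and on the algorithm's randomness. Both are independent of the secrets.

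Call a point in phase $t$ *lucky* if, for some $j\ge t$, either

$$\rho_j\le4,\qquad\text{or}\qquad\|y\|\le M+1\ \text{ and }\ |\langle y,p_j\rangle|\ge\tau/4 .$$

Near a point that is not lucky, $a_j=b_j=l_j=0$ for all $j\ge t$. Define a truncated oracle that always sets these functions to zero in phase $t$. It agrees with the true oracle until the first lucky point.

After truncation, every $e_j$ with $j\ge t$ has coefficient zero. The bumps of $r_i$ with index greater than $t$ also vanish. So a truncated answer for block $i$ depends only on $(s_j,v_j)_{j<t}$ and, if the call is successful, on the single bit $s_{t,i}$.

In the truncated run, a point of phase $t$ is thus determined by $(s_j,v_j)_{j<t}$ and at most $q$ adaptively read bits of $s_t$. Conditional on these, all unread entries keep their original independent distributions. Fix $j\ge t$.

- If $\rho_j\le4$, then the signs of $u_j$ and $v_j$ disagree in at most $0.16n$ positions. This has probability at most $e^{-cn}$.
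- If $\|y\|\le M+1$, the bits already read contribute at most $(M+1)\sqrt{q/n}\le\tau/8$ to $|\langle y,p_j\rangle|$. By Hoeffding's inequality, the others contribute $\tau/8$ or more with probability at most $2e^{-\eta n}$.

A union bound over at most $2N+1$ points shows that a lucky point occurs with probability at most $3T(2N+1)e^{-cn}$. Both $T$ and $N$ are polynomial in $1/\epsilon$. For $n\ge C\log(1/\epsilon)$, this probability and that of bad secrets sum to at most $1/4$.

Hence, with probability at least $1/2$, the secrets are good and the output has $\rho_T>4$. Some fixed good secrets therefore give $\rho_T>4$ with probability at least $1/2$. For these secrets, (7) yields $\mathbb E\mathcal G_\epsilon(\bar x)\ge3\epsilon/2$. ∎

### D.5 Proof of Corollary 4.8

The first claim combines Theorems 4.6 and 4.7. For $w\equiv1$, we use the multilevel technique of [6].

Let $a^{(j)}$ be the gradient evaluation with $K=2^j$, for $0\le j\le j_*=\lceil\log_2\epsilon^{-4}\rceil$. By (5), its mean squared error is $O(\epsilon^{-2}2^{-j})$. For a random block, form

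$$a^{(0)}+\sum_{j=1}^{j_*}2^j\zeta_j\big(a^{(j)}-a^{(j-1)}\big),$$

with independent $\zeta_j\sim\text{Bernoulli}(2^{-j})$. Compute only the terms with $\zeta_j=1$.

This estimator of $\nabla F$ has bias $O(\epsilon)$, second moment $\widetilde O(\epsilon^{-2})$ and expected cost $\widetilde O(1)$. An average of $\widetilde O(\epsilon^{-4})$ copies has mean squared error $O(\epsilon^2)$. Gradient descent on the smooth function $F$ then reaches expected gradient norm $O(\epsilon)$ in $O(\epsilon^{-2})$ steps. Using normalized steps of length $\epsilon$ keeps the iterates in the range of Proposition 4.4. ∎

## E Proof of Theorem 4.9

Attach to each drawn block its tie-breaking label and the random seeds of all its evaluations, and call the result $\xi$. Given the iterates, the evaluation in round $t$ is a fixed function of $\xi$. We write $\mathbb E_\xi$ for expectation over a fresh block with the history held fixed.

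### E.1 Accuracy of the pools

Call a pool query *covered* if $\mathbb E_\xi\phi\phi^\top\preceq C+\Gamma\epsilon^2I$.

**Lemma E.1.** *For each of $Q$ adaptively chosen pool queries,*

$$\mathbb E\big[\|\text{answer}-\mathbb E_\xi\phi\|\,\mathbf 1\{\text{covered}\}\big]\le9J\sqrt\Gamma\,\epsilon .$$

*Proof.* A mechanism is $(\eta,\delta)$-private if replacing one input changes the probability $P$ of any event to at most $e^\eta P+\delta$. We use three standard results, for $\eta<1$.

- Adding Gaussian noise of standard deviation at least $2\sqrt{\ln(2/\delta)}\,s/\eta$ to a statistic of Euclidean sensitivity $s$ is $(\eta,\delta)$-private [20, Theorem A.1].
- Running an $(\eta,\delta)$-private mechanism on a random $m$-subset of $N$ inputs is $(2\eta m/N,\delta)$-private [21].
- An adaptive composition of $k$ mechanisms that are $(\eta,\delta)$-private is $(\eta\sqrt{2k\ln(1/\delta)}+2k\eta^2,(k+1)\delta)$-private [20, Theorem 3.20]. Privacy parameters also add under composition.

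Fix a query number and a pool $\ell$. Condition on the indices of $S_\ell$ for this query, which are independent of the past.

Take $\delta=\epsilon/(Q+1)$. A batch mean has sensitivity $2/m$, so the current release $A_\ell$ is $(\eta_0,\delta)$-private with $\eta_0=2^{-\ell}/(5\sqrt\Lambda)\le0.1$. Each earlier release from this pool is $(2\eta_0/\sqrt Q,\delta)$-private. The other pools and the fresh blocks act as independent randomness. Since

$$2\sqrt{2\Lambda}\,\eta_0+8\eta_0^2+\eta_0\le2^{-\ell},$$

the current query together with $A_\ell$ is $(2^{-\ell},\epsilon)$-private in pool $\ell$.

Let $v$ be the unit direction of $A_\ell-\Pi_\ell\mathbb E_\xi\phi$. Set $v=0$ if this vector vanishes or the query is not covered. The function $\psi=\langle v,\phi\rangle$ is then an $(2^{-\ell},\epsilon)$-private output. It satisfies

$$|\psi|\le1,\qquad\mathbb E_\xi|\psi|\le\sqrt{4^\ell\epsilon^2+\Gamma\epsilon^2}\le\sqrt{2\Gamma}\,2^\ell\epsilon.$$

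Take a member $\xi_k$ of the batch and exchange it with an independent block $\xi$. Applying privacy to the positive and negative parts of $\psi$ gives

$$\mathbb E\psi(\xi_k)-\mathbb E\psi(\xi)\le(e^{2^{-\ell}}-1)\,\mathbb E|\psi(\xi)|+2\epsilon\le5\sqrt\Gamma\,\epsilon .$$

The rank of $\Pi_\ell$ is at most $\Gamma/(4^{\ell-1}\epsilon^2)$. The projected noise in (2) therefore has expected norm at most $2\sqrt\Gamma\epsilon$. Averaging over the batch, we obtain

$$\mathbb E\big[\|A_\ell-\Pi_\ell\mathbb E_\xi\phi\|\,\mathbf 1\{\text{covered}\}\big]\le7\sqrt\Gamma\epsilon.$$

For a covered query, the component of $\mathbb E_\xi\phi$ on the eigenvalues at most $\epsilon^2$ has norm at most $\sqrt{1+\Gamma}\,\epsilon$. Summing these bounds proves the lemma, since the final projection cannot increase the error. ∎

### E.2 The gradient queries are covered

**Lemma E.2.** *In each round, $\operatorname{tr}C_t\le\Gamma$, and the query $(\theta_t\tilde a,C_t)$ is covered with probability at least $1-\epsilon$.*

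*Proof.* Since $\|\tilde D_{t,j}\|\le2^j\epsilon$ and $2^H\epsilon<2$, we have $\operatorname{tr}C_t\le11(H+2)\le\Gamma$.

We use the intrinsic Bernstein inequality [22, Theorem 7.7.1]. Let $X_k$ be independent, centered, symmetric matrices with $\lambda_{\max}(X_k)\le b$ and $\sum_k\mathbb EX_k^2\preceq V$. For $s\ge\sqrt{\|V\|}+b/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_kX_k\Big)\ge s\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+bs/3}\Big).$$

Fix $j$ and condition on the history before $\hat\Sigma_j$ was last drawn. This fixes $x_{t_j}$ and $x_{t_{j+1}}$. Put

$$\Sigma=\mathbb E_\xi\tilde D_{t,j}\tilde D_{t,j}^\top,\qquad U=(\Sigma+\epsilon^2I)^{-1/2},\qquad Y=U\tilde D_{t,j}\tilde D_{t,j}^\top U,\qquad b=4^j.$$

Then $\operatorname{tr}Y\le b$ and $\mathbb EY\preceq I$. Apply the inequality with $X_k=\mathbb EY-Y_k$, $s=n_j/2$ and $V=n_jb(\mathbb EY+ee^\top)$, where $e$ is any unit vector. The failure probability is at most $8b\,e^{-n_j/(18b)}\le\epsilon/(H+1)$. Otherwise,

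$$\Sigma\preceq2\hat\Sigma_j+\epsilon^2I.\tag{8}$$

The steps have length at most $\epsilon$, so $\|D_{t,j}\|\le2^j\epsilon$. Hence (4) gives $\mathbb E_\xi\|\tilde D_{t,j}-D_{t,j}\|^2\le4\epsilon^2$. The $D_{t,j}$ sum to $\nabla h_i(x_t)$. Therefore $\tilde a-\sum_j\tilde D_{t,j}$ has second moment at most $(2H+3)^2\epsilon^2$. When (8) holds for all $j$, Cauchy–Schwarz gives

$$\mathbb E_\xi\tilde a\tilde a^\top\preceq(H+2)\Big[\sum_j(2\hat\Sigma_j+\epsilon^2I)+(2H+3)^2\epsilon^2I\Big]\preceq C_t+\Gamma\epsilon^2I .$$

Multiplying $\tilde a$ by $\theta_t\in\{0,1\}$ preserves this bound. ∎

### E.3 Proof of part (a)

Put $\beta_t=\mathbb E_\xi\theta_t$ and $\gamma_t=\mathbb E_\xi\theta_t\tilde a$. Each round makes at most $H+2$ pool queries. Every answer has error at most 2, so Lemmas E.1 and E.2 give $\mathbb E\|\hat\gamma_t-\gamma_t\|=\widetilde O(\epsilon)$.

The scalar queries are always covered. The population ranks of the fresh keys are independent uniform variables, and their largest spacing has expectation $\widetilde O(\epsilon)$. The quantity $|\beta_t-\beta|$ is at most this spacing plus the sum of the bisection errors. Thus $\mathbb E|\beta_t-\beta|=\widetilde O(\epsilon)$.

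For $\|u\|\le\epsilon$, (Q3), (4) and smoothness give

$$B_{\beta_t}(h(x_t+u))\le\mathbb E_\xi\theta_th(x_t+u)\le\mathbb E_\xi\theta_t\tilde h+\langle\gamma_t,u\rangle+3\epsilon^2 .$$

Since $\theta_t$ selects the smallest keys, (Q1) gives

$$\mathbb E_\xi\theta_t\tilde h=B_{\beta_t}(\tilde h)\le B_{\beta_t}(h(x_t))+\epsilon^2.$$

Using (Q2) to replace $\beta_t$ by $\beta$, we obtain

$$\beta F(x_t+u)\le\beta F(x_t)+\langle\gamma_t,u\rangle+\epsilon\,(4\epsilon+|\beta_t-\beta|).\tag{9}$$

The step of PoolCS satisfies $\langle\gamma_t,x_{t+1}-x_t\rangle\le-\epsilon\|\gamma_t\|+2\epsilon\|\hat\gamma_t-\gamma_t\|$. Summing (9) over the rounds yields $T^{-1}\sum_t\mathbb E\|\gamma_t\|=\widetilde O(\epsilon)$.

By (9), Lemma B.1 applies to $\langle\gamma_t,\cdot\rangle-\beta F$. It gives

$$\beta\,\mathcal N_\epsilon(x_t)\le\|\gamma_t\|+4\epsilon+|\beta_t-\beta|.$$

So $\mathbb E\mathcal N_\epsilon(\bar x)=\widetilde O(\epsilon)$, and a polylogarithmic reduction of $\epsilon$ proves the guarantee.

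It remains to count blocks. The pools contain $JN=\widetilde O(\epsilon^{-3})$ of them. Step 1 draws $\sum_j\lceil T/2^j\rceil n_j=\widetilde O(\epsilon^{-3})$, and step 2 draws $O(\epsilon^{-3})$. The pool queries require at most $QJm=\widetilde O(\epsilon^{-4})$ evaluations, and each fresh block requires at most two. Proposition 4.4 gives the number of calls. ∎

### E.4 Proof of part (b)

Divide the rounds into $O(1/\epsilon)$ epochs of length $\lceil1/\epsilon\rceil$, and draw new pools in each epoch. Each set of pools now answers $\widetilde O(1/\epsilon)$ queries, so Lemma E.1 needs only $\widetilde O(\epsilon^{-2.5})$ blocks per epoch. Including the fresh blocks, we draw $\widetilde O(\epsilon^{-3.5})$ in total.

Estimate gradients by averaging $O(\epsilon^{-2})$ samples. To estimate $h_i(x_t)$, first average $O(\epsilon^{-4})$ value samples at the initial iterate of the epoch. For each later step $s$, add the average of $O(\epsilon^{-3})$ samples of $\langle\nabla h_i,x_{s+1}-x_s\rangle$, taken at independent uniform points of the segment $[x_s,x_{s+1}]$.

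For a fixed path, each such sample has mean $h_i(x_{s+1})-h_i(x_s)$ and second moment at most $2\epsilon^2$. The variance accumulated over an epoch is $O(\epsilon^4+\epsilon^{-1}\epsilon^2\epsilon^3)$. With suitable constants, (4) holds.

These estimates are again fixed functions of $\xi$ given the iterates, so E.1–E.3 apply unchanged. Each block is used within a single epoch and costs $O(\epsilon^{-4})$ calls in total. The overall cost is $\widetilde O(\epsilon^{-7.5})$. ∎
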